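\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{proposition}{\underline{\bf Proposition}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newtheorem{cor}{\underline{\bf Corollary}}

\begin{document}

\begin{center}
{\LARGE\bf Testing Hardy-Weinberg equilibrium with many alleles: exactly when the classic tests fail}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}
Ward and Carroll exhibited a sequence of data sets on which the bootstrap p-values of three classic tests of Hardy-Weinberg equilibrium tend to one, while that of the root-mean-square test tends to zero. We replace this example with general theorems that cover both bootstrap and exact conditional p-values. For every sample of $n$ genotypes at Euclidean distance $d$ from its fitted model, the root-mean-square p-value is at most $\exp\{-\frac43(\sqrt n\,d-5)_+^2\}$, whatever the number of alleles, and the constant $4/3$ is optimal. In contrast, every convex divergence has power tending to zero against some populations at a fixed Euclidean distance from equilibrium with only $O(\sqrt n)$ alleles. For the classic statistics this number of alleles is optimal. Failure also occurs for a single fixed population, and we give a necessary and sufficient condition on its allele proportions $\theta_1\ge\theta_2\ge\cdots$ for consistency. It reads $j^2\theta_j\to0$ for Pearson's test, and $(\log j)^{1/2}\sum_{k>j}\theta_k\to0$ for the likelihood-ratio test and the exact test of Guo and Thompson.

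\medskip\noindent
\underline{\bf Some Key Words}: Concentration inequality; Consistency; Divergence; Exact tests; Hardy-Weinberg equilibrium; Rare alleles; Root-mean-square.

\medskip\noindent
\underline{\bf Short title}: Hardy-Weinberg tests with many alleles

\section{Introduction}

The law of \citet{hardy} and \citet{weinberg} says that random mating makes the two alleles of an individual independent. Checking it is a routine step in genetic studies. At a locus with many alleles the check is usually made by simulation: one computes Pearson's statistic, the likelihood ratio, or the likelihood of the table \citep{gt}, and compares it with its values on artificial samples in equilibrium. \citet{wc} argued that rare alleles can make these tests insensitive, and proposed the root-mean-square distance instead. Their theorem concerns one sequence of tables, with $n$ individuals and $n/3+1$ alleles, on which the bootstrap p-values of the Pearson, likelihood-ratio and Hellinger statistics tend to one and the root-mean-square p-value tends to zero. The example leaves three questions open. How far does the guarantee for the root-mean-square extend? Does some other divergence escape the failure? Can the failure occur for random samples from one fixed population?

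In this article we answer all three, for bootstrap and conditional p-values alike. The root-mean-square obeys a finite-sample bound on every data set, with the best possible exponent (Theorem \ref{thm:rms}). No divergence escapes, and order $\sqrt n$ alleles suffice to defeat any of them (Theorem \ref{thm:all}). For fixed populations we determine exactly which allele proportions make a given test consistent (Theorem \ref{thm:fixed}). We also find a sharp transition for Pearson's test under selection (Theorem \ref{thm:sel}).

The bias of chi-square tests in sparse tables goes back at least to \citet{haberman}, and the first-order perturbation in our proof of Theorem \ref{thm:all} is in that spirit. For related failures in goodness-of-fit testing see \citet{ptw}, \citet{bw} and \citet{ak}. \citet{hv} give sufficient conditions for the convergence of divergence statistics under simple, nearly uniform hypotheses. The closest positive results concern independence in contingency tables. There \citet{bks} and \citet{kbw} prove that permutation tests based on an unbiased estimate of the squared Euclidean distance attain the optimal separation rate, up to constants; see also \citet{bs}. Theorem \ref{thm:rms} gives the dimension-free rate $n^{-1/2}$ for the uncorrected statistic, together with the sharp constant in the p-value. Its proof adapts the entropy method of \citet{marton}. We know of no earlier necessary and sufficient condition of the kind in Theorem \ref{thm:fixed}.

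The article is arranged as follows. Sections 2 and 3 describe the model, the statistics and the p-values. Section 4 revisits the example of Ward and Carroll, Section 5 states the general theorems, and Section 6 concludes. All proofs are in the {\bf Supplementary Material}.

\section{Hardy-Weinberg equilibrium: set-up}

Consider a gene with finitely or countably many alleles $\mathrm A_1,\mathrm A_2,\dots$. A \emph{genotype} is an unordered pair $g=\{j,k\}$ of allele indices, and a \emph{population} is a probability distribution $p=(p_{j,k})$ on genotypes. Its allele proportions are $\theta_j=p_{j,j}+\frac12\sum_{k\ne j}p_{j,k}$. The population is in \emph{Hardy-Weinberg equilibrium} (HWE) if it equals $q=q(\theta)$, where
\[
q_{j,k}(\theta)=(2-\delta_{jk})\,\theta_j\theta_k
\]
and $\delta_{jk}$ is Kronecker's delta. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm, counting each genotype once. The distance of $p$ from its equilibrium is $\Delta(p)=\|p-q\|$.

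\section{Testing Hardy-Weinberg equilibrium}

A data set consists of $n$ genotypes, and so of $2n$ allele \emph{copies}. Let $n_g$ be the genotype counts and $n_j$ the allele counts. Put $\hat p_g=n_g/n$, $\hat\theta_j=n_j/(2n)$ and $\hat q=q(\hat\theta)$. The model counts are $m_g=n\hat q_g$. A sample from a population means $n$ independent draws.

\subsection{Goodness-of-fit statistics}

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, and vanish only at $1$. By a \emph{divergence} \citep{csiszar} we mean
\[
D_\phi(u,v)=\sum_{g:\,v_g>0}v_g\,\phi(u_g/v_g),
\]
and the associated statistic is $D=D_\phi(\hat p,\hat q)$. The power divergences of \citet{cr} have
\[
\phi_\lambda(x)=\frac{x^{\lambda+1}-1-(\lambda+1)(x-1)}{\lambda(\lambda+1)},\quad\lambda>-1,\qquad \phi_0(x)=x\log x-x+1 .
\]
Pearson's $X^2$, the log--likelihood-ratio $G^2$ and the Hellinger statistic $H^2$ equal $2nD$ for $\lambda=1$, $0$ and $-1/2$. Total variation corresponds to $\phi(x)=|x-1|/2$. The growth of $\phi$ is described by the nondecreasing function
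\[
\psi(x)=\phi(x)/x\quad(x\ge1),\qquad\psi(x)=0\quad(x<1).
\]
We call the divergence \emph{bounded} if $\psi(\infty)<\infty$. We also consider the negative log--likelihood
\[
L=-\log\Big\{n!\prod_g \hat q_g^{\,n_g}/n_g!\Big\}.
\]

\subsection{The root-mean-square statistic}

The root-mean-square statistic $F$ of \citet{wc} is a constant multiple of
\[
d=\|\hat p-\hat q\|,
\]
so the two have the same p-values. We work with $d$.

\subsection{Plain and fully conditional p-values}

Both p-values are obtained by drawing $2n$ copies from the observed ones and pairing them in order. Drawing with replacement gives the \emph{plain}, or parametric bootstrap, p-value. Drawing without replacement gives the \emph{fully conditional} p-value. We write $N_g$, $N_j$ and $M_g=(2-\delta_{jk})N_jN_k/(4n)$ for the simulated counts, and $S^*$ for a statistic $S$ computed from them. The p-value is
\[
P=\pr(S^*\ge S\mid\text{data}),
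\]
without Monte Carlo error. The fully conditional p-value satisfies $\pr(P\le\alpha)\le\alpha$ under HWE, and for $S=L$ it is the exact test of \citet{gt}.

For random samples, limits of p-values are in probability. Thus $P\to0$ means that the power tends to one at every level $\alpha\in(0,1)$, and $P\to1$ means that it tends to zero at every such level.

\section{The Common Allele data set revisited}

The \emph{Common Allele} data set of \citet{wc} has $n=3r$ individuals. Of these, $r$ have genotype $\{1,1\}$, and two have genotype $\{1,j\}$ for each $j=2,\dots,r+1$. The following proposition contains their theorem. It adds the fully conditional p-values, which they examined numerically, as well as the statistic $L$ and the remaining power divergences.

\begin{proposition}\label{prop}
Consider data sets in which one third of the individuals have genotype $\{1,1\}$, all others carry one copy of $\mathrm A_1$, and $\max_{j\ge2}n_j=o(\sqrt n)$. Both p-values of $L$, and of every power divergence, tend to $1$. Both root-mean-square p-values are at most $\exp\{-\frac43(\sqrt n/9-5)_+^2\}$.
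\end{proposition}

The proof is in Section \ref{s:all}. It shows that the observed divergence does not depend on how the rare alleles are subdivided, whereas the simulated divergence is inflated whenever two rare alleles meet.

\section{An asymptotic power analysis}

\subsection{The root-mean-square test}

Our first result makes no assumption on the number or the frequencies of the alleles.

\begin{theorem}\label{thm:rms}
Let $P$ be the plain or the fully conditional p-value of the root-mean-square statistic.
\begin{enumerate}
\item[(a)] For every data set,
\[
P\le\exp\Big\{-\tfrac43\big(\sqrt n\,d-5\big)_+^2\Big\}.
\]
\item[(b)] No bound $P\le C\exp\{-a(\sqrt n\,d-C)_+^2\}$ with constants $a>4/3$ and $C$ holds for all data sets, even with two alleles.
\item[(c)] For a sample from any population $p$, and any $\alpha\in(0,1)$,
\[
\pr(P>\alpha)\le\exp\Big\{-\tfrac19\Big(\sqrt n\,\Delta(p)-8-\sqrt{\tfrac34\log(1/\alpha)}\Big)_+^2\Big\}.
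\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{s:rms}. In particular, the test detects every sequence of populations with $\sqrt n\,\Delta\to\infty$, and hence every fixed population that is not in HWE.

\subsection{Every divergence can fail}

One might hope to obtain a similar guarantee from a well-chosen $\phi$. This is impossible.

\begin{theorem}\label{thm:all}
Let $S$ be any divergence statistic, or $L$.
\begin{enumerate}
\item[(a)] For every $c>0$ there are $\delta>0$ and, for all large $n$, populations $p^{(n)}$ with at most $c\sqrt n$ alleles and $\Delta(p^{(n)})\ge\delta$, such that both p-values of $S$ tend to $1$.
\item[(b)] Suppose that $S=L$, or that $\phi(x)=O(x^2)$ as $x\to\infty$. Then both p-values tend to $0$ along every sequence of data sets with $o(\sqrt n)$ alleles and $\liminf d>0$. The same holds for samples from populations with $o(\sqrt n)$ alleles and $\liminf\Delta>0$.
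\end{enumerate}
\end{theorem}

The proof is in Section \ref{s:all}. For the populations in part (a), the root-mean-square p-values are exponentially small in $n$ with probability tending to one. Part (b) covers $X^2$, $G^2$, $H^2$ and $L$, so for these tests $\sqrt n$ is the exact critical number of alleles.

\subsection{A fixed population}

So far the population has changed with $n$. We now fix allele proportions $\theta_1\ge\theta_2\ge\cdots$, and put $\tau_j=\sum_{k>j}\theta_k$. We assume that
\begin{equation}\label{doubling}
\sup_{x\ge2}\phi(2x)/\phi(x)<\infty,
\end{equation}
which holds for all power divergences and all bounded divergences. Define
\begin{equation}\label{Bn}
\mu_j=\max(1,n\theta_j),\qquad x_{j,k}=\frac n{\mu_j\mu_k},\qquad
B_n=\sum_{j}\sum_{k}\theta_j\theta_k\min\{n,\psi(x_{j,k})\}.
\end{equation}
Here $1/x_{j,k}$ is the typical order of the model count of $\{j,k\}$, given that both alleles occur in the sample. So $B_n$ measures the contribution of chance pairings of rare alleles. For the statistic $L$ we compute $B_n$ from $\phi_0$.

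Call $p$ a \emph{common-allele population} if there is a finite set of alleles of which every individual carries at least one. If infinitely many $\theta_j$ are positive, such a population is never in HWE.

\begin{theorem}\label{thm:fixed}
Let $S$ be a divergence statistic satisfying \eqref{doubling}, or $L$, and consider the populations with allele proportions $\theta$.
\begin{enumerate}
\item[(a)] If $B_n\to0$, both p-values tend to $0$ for every such population that is not in HWE.
\item[(b)] If $B_n\not\to0$, there is such a population, not in HWE, for which neither p-value tends to $0$.
\item[(c)] If $B_n\to\infty$, both p-values tend to $1$ for every such common-allele population. These are $\ell_1$-dense among all populations with allele proportions $\theta$.
\end{enumerate}
\end{theorem}

Say that a test is \emph{consistent at} $\theta$ if its p-value tends to $0$ for every population with allele proportions $\theta$ that is not in HWE. By Theorem \ref{thm:fixed} this is equivalent to $B_n\to0$, for either p-value. For the classic statistics the condition is explicit.

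\begin{cor}\label{cor}
The following hold for either p-value.
\begin{enumerate}
\item[(i)] $X^2$ is consistent at $\theta$ if and only if $j^2\theta_j\to0$. If $j^2\theta_j\to\infty$, then $B_n\to\infty$.
\item[(ii)] $G^2$ and $L$ are consistent at $\theta$ if and only if $\tau_j\sqrt{\log j}\to0$. If $\tau_j\sqrt{\log j}\to\infty$, then $B_n\to\infty$.
\item[(iii)] A divergence satisfying \eqref{doubling} is consistent at every $\theta$ if and only if it is bounded. If it is unbounded, both its p-values tend to $1$ for some fixed population that is not in HWE.
\end{enumerate}
\end{cor}

The proofs are in Section \ref{s:fixed}. Table \ref{tab} collects the conclusions.

\begin{table}[ht]
\caption{Necessary and sufficient conditions for consistency, valid for both p-values. The last column refers to all sequences of populations with at most $r_n$ alleles and $\liminf\Delta>0$.}
\label{tab}
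\medskip\centering
\begin{tabular}{|l||l|l|}
\hline
Statistic & Fixed proportions $\theta$ & At most $r_n$ alleles\\ \hline
$X^2$ & $j^2\theta_j\to0$ & $r_n=o(\sqrt n)$\\
$G^2$, $L$ & $\tau_j\sqrt{\log j}\to0$ & $r_n=o(\sqrt n)$\\
$H^2$, total variation & always & $r_n=o(\sqrt n)$\\
$F$ & always & always\\ \hline
\end{tabular}
\end{table}

\subsection{Deviations due to selection}

The failure does not depend on some genotypes being impossible. In their simulations, \citet{wc} found the power of $X^2$ to be below the nominal level in the selection model
\begin{equation}\label{select}
p_{j,k}\propto(2-\delta_{jk})\,w_{j,k}\,\pi_j\pi_k .
\end{equation}
Here $\pi$ is a probability vector, $w_{j,k}=w>0$ for genotypes carrying $\mathrm A_1$, and $w_{j,k}=1$ otherwise. The genotypes without $\mathrm A_1$ then satisfy $p_g=\kappa q_g$, where
\[
\kappa=1-\frac{w(w-1)\pi_1^2}{(1-\pi_1+w\pi_1)^2}.
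\]

\begin{theorem}\label{thm:sel}
In model \eqref{select}, let $\pi_1>0$ and $\pi_j\sim aj^{-s}$ with $a>0$ and $s>1$, and consider the p-values of $X^2$.
\begin{enumerate}
\item[(a)] If $s>2$ and $w\ne1$, both p-values tend to $0$.
\item[(b)] If $s<2$, the fully conditional p-value tends to $1$ for every $w>1$, and to $0$ for every $w<1$.
\item[(c)] If $s<2$, the plain p-value tends to $1$ when $\kappa<(1-e^{-1})^{2/s}$, and to $0$ when $\kappa>(1-e^{-1})^{2/s}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{s:sel}. For $s<2$, the exact Pearson test therefore misses selection in favour of $\mathrm A_1$, however strong. The plain test has a second defect. Since $\kappa=1$ under HWE, its Type I error tends to one.

\section{Concluding remarks}

The contrast found by Ward and Carroll is a general one. The root-mean-square test detects every Euclidean discrepancy of larger order than $n^{-1/2}$, and no divergence test shares this property. Bounded divergences such as $H^2$ detect every fixed deviation eventually. The tests based on $X^2$, $G^2$ and $L$ do so only under the tail conditions of Corollary \ref{cor}.

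These results do not make the root-mean-square uniformly preferable, because a deviation spread over many rare genotypes can have very small $\Delta$. They also do not assert that the plain p-value is valid, and Theorem \ref{thm:sel} is a reason to prefer the fully conditional one. We have not optimized the constants $5$, $8$ and $1/9$ in Theorem \ref{thm:rms}, and we have not treated the boundary cases of Theorem \ref{thm:sel}.

\begin{thebibliography}{99}
\bibitem[Algeri and Khmaladze(2024)]{ak} Algeri, S. and Khmaladze, E. V. (2024). On the statistical analysis of grouped data: when Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.
\bibitem[Balakrishnan and Wasserman(2019)]{bw} Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.} {\bf 47}, 1893--1927.
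\bibitem[Berrett et al.(2021)]{bks} Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} {\bf 49}, 2457--2490.
\bibitem[Berrett and Samworth(2021)]{bs} Berrett, T. B. and Samworth, R. J. (2021). USP: an independence test that improves on Pearson's chi-squared and the $G$-test. arXiv:2101.10880.
\bibitem[Cressie and Read(1984)]{cr} Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \emph{J. R. Statist. Soc. B} {\bf 46}, 440--464.
\bibitem[Csisz\'ar(1967)]{csiszar} Csisz\'ar, I. (1967). Information-type measures of difference of probability distributions and indirect observations. \emph{Studia Sci. Math. Hungar.} {\bf 2}, 299--318.
\bibitem[Guo and Thompson(1992)]{gt} Guo, S. W. and Thompson, E. A. (1992). Performing the exact test of Hardy-Weinberg proportion for multiple alleles. \emph{Biometrics} {\bf 48}, 361--372.
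\bibitem[Haberman(1988)]{haberman} Haberman, S. J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. \emph{J. Amer. Statist. Assoc.} {\bf 83}, 555--560.
\bibitem[Hardy(1908)]{hardy} Hardy, G. H. (1908). Mendelian proportions in a mixed population. \emph{Science} {\bf 28}, 49--50.
\bibitem[Harremo\"es and Vajda(2010)]{hv} Harremo\"es, P. and Vajda, I. (2010). On Bahadur efficiency of power divergence statistics. arXiv:1002.1493.
\bibitem[Karlin(1967)]{karlin} Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} {\bf 17}, 373--401.
\bibitem[Kim et al.(2022)]{kbw} Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} {\bf 50}, 225--251.
\bibitem[Marton(1986)]{marton} Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} {\bf 32}, 445--446.
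\bibitem[McDiarmid(1989)]{mcd} McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\bibitem[Perkins et al.(2012)]{ptw} Perkins, W., Tygert, M. and Ward, R. (2012). An introduction to how chi-square and classical exact tests often wildly misreport significance and how the remedy lies in computers. arXiv:1201.1431.
\bibitem[Ward and Carroll(2014)]{wc} Ward, R. and Carroll, R. J. (2014). Testing Hardy-Weinberg equilibrium with a simple root-mean-square statistic. \emph{Biostatistics} {\bf 15}, 74--86. arXiv:1210.7052.
\bibitem[Weinberg(1908)]{weinberg} Weinberg, W. (1908). \"Uber den Nachweis der Vererbung beim Menschen. \emph{Jh. Ver. vaterl. Naturk. W\"urttemb.} {\bf 64}, 369--382.
\end{thebibliography}

\clearpage
\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
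\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Notation and preliminary facts}

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. We write $(x)_\ell=x(x-1)\cdots(x-\ell+1)$, and $p^*,\theta^*,q^*$ for the simulated versions of $\hat p,\hat\theta,\hat q$. Since $\E P=\pr(S^*\ge S)$, a p-value tends to $0$ or to $1$ exactly when this unconditional probability does. Under either simulation scheme, \emph{given the simulated allele counts, the $2n$ copies are arranged uniformly at random}. The same is true of a sample in HWE.

\begin{enumerate}
\item {\bf Convexity.} For $N\ge0$ and $M>0$,
\begin{equation}\label{sand}
N\psi(N/M)\le M\phi(N/M)\le\phi(0)M+N\psi(N/M).
\end{equation}
For $0<\eta<1$ we have $\phi(x)\ge c_\eta(|x-1|-\eta)$, where $c_\eta=\min\{\phi(1-\eta),\phi(1+\eta)\}/\eta$. Hence
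\begin{equation}\label{lower}
D\ge c_\eta\big(\|\hat p-\hat q\|_1-\eta\big).
\end{equation}

\item {\bf The map $q$ is Lipschitz.} Let $u\circ v$ be the symmetric bilinear map with $u\circ u=q(u)$. If $e_j$ is a coordinate vector, $u\circ e_j$ has the same nonzero entries as $u$. Since $q(\theta')-q(\theta)=(\theta'-\theta)\circ(\theta'+\theta)$, the triangle inequality gives
\begin{equation}\label{lip}
\|q(\theta')-q(\theta)\|\le2\|\theta'-\theta\|,\qquad\|q(\theta')-q(\theta)\|_1\le2\|\theta'-\theta\|_1 .
\end{equation}

\item {\bf Comparison of $L$ with $G^2$.} Put $\omega(k)=\log k!-k\log k+k$. Then $\omega(0)=0$, and $0\le\omega(k)\le1+\frac12\log k\le\sqrt k$ for $k\ge1$. Also $L=G^2/2+\sum_g\omega(n_g)-\omega(n)$. If $\gamma$ distinct genotypes occur in the data, the Cauchy--Schwarz inequality gives
\begin{equation}\label{LG}
-n^{-1/2}\le L/n-D_{\phi_0}(\hat p,\hat q)\le(\gamma/n)^{1/2}\le1 .
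\end{equation}

\item {\bf Factorial moments.} At most $2nM_g$ unordered pairs of simulated copies have genotype $g$. Any $\ell$ disjoint pairs all occur in a uniform pairing with probability $1/\{(2n-1)(2n-3)\cdots(2n-2\ell+1)\}$. So, given the simulated allele counts,
\begin{equation}\label{fact}
\E(N_g)_\ell\le\frac{(2nM_g)^\ell}{(2n-1)(2n-3)\cdots(2n-2\ell+1)} .
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem:cont}
Consider nonnegative arrays $u,v$ of total mass at most $2$, with $u_g=0$ whenever $v_g=0$. A bounded divergence $D_\phi(u,v)$ is uniformly continuous in $(u,v)$ for the $\ell_1$ norm, with a modulus independent of the number of cells. For every $T<\infty$, the same holds for an arbitrary divergence on the set $\{u\le Tv\}$.
\end{lemma}

\noindent\underline{Proof}. For scalars, $v\phi(u/v)=(u+v)\chi\{u/(u+v)\}$, where $\chi(z)=(1-z)\phi\{z/(1-z)\}$. The function $\chi$ extends continuously to $[0,1]$ in the first case, and is continuous on $[0,T/(1+T)]$ in the second. Replacing it by a polynomial within $\eta$ of it changes $D_\phi$ by at most $4\eta$. For a polynomial $\chi$, the function $(u+v)\chi\{u/(u+v)\}$ has bounded partial derivatives, so its sum over cells is Lipschitz in $\ell_1$. \hfill$\square$

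\begin{lemma}\label{lem:couple}
Let the data be sampled from a fixed population, or from populations with $O(\sqrt n)$ alleles. Then $\|\hat q-q\|_1$ and $\|q^*-q\|_1$ tend to $0$ in probability. Moreover, the simulated data can be coupled with a sample from $q$ so that the two differ in $o_P(n)$ individuals.
\end{lemma}

\noindent\underline{Proof}. Both $\E|\hat\theta_j-\theta_j|$ and $\E|\theta^*_j-\hat\theta_j|$ are at most $\min\{2\theta_j,(\theta_j/n)^{1/2}\}$. The sum of these bounds over $j$ tends to $0$, so \eqref{lip} gives the first claim. The allele proportions $\theta'$ of a sample from $q$ likewise satisfy $\|\theta'-\theta\|_1\to0$. Given $\theta^*$ and $\theta'$, list the two sets of copies so that the lists differ in $n\|\theta^*-\theta'\|_1$ places, and apply the same uniform permutation to both. \hfill$\square$

\section{Proof of Theorem \ref{thm:rms}}\label{s:rms}

Following \citet{marton}, we condition on the tail event and compare its entropy cost with the displacement it produces. The additional point here is that this conditioning cannot change the allele proportions of the next genotype to be revealed. Pinsker's inequality, $\KL(u,v)\ge\frac12\|u-v\|_1^2$ for the Kullback--Leibler divergence, then takes the following form.

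\begin{lemma}\label{lem:pinsker}
If two genotype distributions $u,v$ have the same allele proportions, then $\KL(u,v)\ge\frac43\|u-v\|^2$.
\end{lemma}

\noindent\underline{Proof}. Assume $u\ne v$. The positive and negative parts of $u-v$ both have mass $t=\|u-v\|_1/2$. Let their largest entries be $a$, at $g$, and $b$, at $g'$. Then $\|u-v\|^2\le t(a+b)$. Choose an allele that occurs more often in $g$ than in $g'$, and let $f(\cdot)\in\{0,\frac12,1\}$ be its share of a genotype, so that $f(g)-f(g')\ge\frac12$. The two parts give $f$ the same integral, whence $af(g)\le bf(g')+t-b$. Therefore
\[
a+b\le t+a\{1-f(g)\}+bf(g')\le t\{2-f(g)+f(g')\}\le3t/2 .
\]
Thus $\frac43\|u-v\|^2\le2t^2\le\KL(u,v)$. \hfill$\square$

\begin{enumerate}
\item {\bf The tail bound.} We show that, for any allele counts and any $x\ge0$, a uniform arrangement of the copies satisfies
\begin{equation}\label{tail}
\pr(d^*\ge x)\le\exp\big\{-\tfrac43(\sqrt n\,x-5)_+^2\big\}.
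\end{equation}
Part (a) follows for the fully conditional p-value. Averaging over the simulated allele counts gives it for the plain p-value.

Let $\mathbb P$ be the law of the resulting genotypes $g_1,\dots,g_n$, and let $\theta^*$ be their fixed allele proportions. We may assume that $A=\{d^*\ge x\}$ has positive probability. We may also assume $n\ge13$, since $d^*\le\sqrt2$ and $\sqrt{24}<5$. Put $\mathbb Q=\mathbb P(\cdot\mid A)$. The sequence is exchangeable under both laws. Expectations in this step are under $\mathbb Q$.

Let $u_i$ and $v_i$ be the conditional laws of $g_i$ given $g_1,\dots,g_{i-1}$, under $\mathbb Q$ and $\mathbb P$ respectively. Let $\theta^{(i)}$ be the allele proportions among the last $k=n-i+1$ genotypes. These are determined by $g_1,\dots,g_{i-1}$. By exchangeability, $u_i$ and $v_i$ are conditional expectations of the empirical distribution of $g_i,\dots,g_n$, so both have allele proportions $\theta^{(i)}$. The chain rule and Lemma \ref{lem:pinsker} give
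\begin{equation}\label{chain}
\log\{1/\mathbb P(A)\}=\KL(\mathbb Q,\mathbb P)=\sum_i\E\,\KL(u_i,v_i)\ge\tfrac43\sum_i\E\|u_i-v_i\|^2 .
\end{equation}
With $e_g$ the point mass at $g$, write
\[
n(p^*-q^*)=\sum_i(e_{g_i}-u_i)+\sum_i(u_i-v_i)+\sum_i\{v_i-q(\theta^{(i)})\}+\sum_i\{q(\theta^{(i)})-q(\theta^*)\}.
\]
We bound the expected norms of the four sums.

The first is a martingale whose increments have second moment at most $1$, so it contributes at most $\sqrt n$. By \eqref{chain} and the Cauchy--Schwarz inequality, the second contributes at most $[\frac34n\log\{1/\mathbb P(A)\}]^{1/2}$.

The laws $v_i$ and $q(\theta^{(i)})$ arise from two draws among $2k$ copies, without and with replacement. Two draws with replacement coincide with probability $1/(2k)$, so $\|v_i-q(\theta^{(i)})\|\le\sqrt2/(2k)$. The third sum contributes at most $(1+\log n)/\sqrt2$.

Given the genotype counts, the last $k$ individuals are a simple random sample of the $n$. The vector of allele proportions of one individual has norm at most $1$. Hence $\E\|\theta^{(i)}-\theta^*\|^2\le(n-k)/\{k(n-1)\}$. By \eqref{lip}, the fourth sum contributes at most
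\[
\frac2{\sqrt{n-1}}\sum_{k=1}^n\sqrt{\frac{n-k}k}\le\frac2{\sqrt{n-1}}\int_0^n\sqrt{\frac{n-y}y}\,dy=\frac{\pi n}{\sqrt{n-1}} .
\]
Since $d^*\ge x$ under $\mathbb Q$, we obtain
\[
\sqrt n\,x\le\Big[\tfrac34\log\{1/\mathbb P(A)\}\Big]^{1/2}+1+\frac{1+\log n}{\sqrt{2n}}+\pi\sqrt{\frac n{n-1}} .
\]
For $n\ge13$ the last three terms sum to less than $1+0.70+3.28<5$. This proves \eqref{tail}.

\item {\bf The constant $4/3$ is optimal.} With two alleles, $nd^2=6\hat\theta_1^2\hat\theta_2^2X^2$. For samples from $q(\frac12,\frac12)$, therefore, $nd^2$ converges in law to $\frac38\chi^2_1$. Suppose that one of the p-values is always at most $G(\sqrt n\,d)$, where $G(x)=C\exp\{-a(x-C)_+^2\}$. We claim that
\[
\pr(\chi_1^2\ge8x^2/3)\le G(x)\qquad(x>0).
\]
For the plain p-value, take data sets with $n_1=n_2=n$ and $\sqrt n\,d\to x$. For the fully conditional p-value, fix the allele counts and apply the assumed bound to the table with the smallest $d\ge x/\sqrt n$, if there is one. This gives $\pr(\sqrt n\,d^*\ge x)\le G(x)$ for all allele counts. Now average over the counts under $q(\frac12,\frac12)$ and let $n\to\infty$. The logarithm of $\pr(\chi_1^2\ge8x^2/3)$ is asymptotic to $-4x^2/3$ as $x\to\infty$, so $a\le4/3$.

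\item {\bf The power bound.} By \eqref{lip},
\begin{equation}\label{dDelta}
\E|d-\Delta|\le\E\|\hat p-p\|+2\,\E\|\hat\theta-\theta\|\le3/\sqrt n .
\end{equation}
Changing one individual changes $d$ by at most $3\sqrt2/n$. The bounded differences inequality \citep{mcd} therefore gives $\pr(d\le\E d-t)\le\exp(-nt^2/9)$ for $t\ge0$. By part (a), $P>\alpha$ implies $\sqrt n\,d<5+\{\frac34\log(1/\alpha)\}^{1/2}$. Part (c) follows. \hfill$\square$
\end{enumerate}

\section{Proofs of Proposition \ref{prop} and Theorem \ref{thm:all}}\label{s:all}

For unbounded divergences it is enough to forbid pairings of rare alleles. For bounded divergences we show that the expected statistic has a nonzero derivative at equilibrium in some direction, and then move in the direction in which it decreases.

Call a genotype \emph{rare} if it does not contain $\mathrm A_1$. If a data set has no rare genotypes and $\hat\theta_1=1-\tau$, then $\hat p_{1,j}/\hat q_{1,j}=1/(1-\tau)$ for every observed allele $j\ge2$. So $D$ equals
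\begin{equation}\label{E}
\mathcal D(\tau)=(1-\tau)^2\phi\Big(1-\frac{\tau^2}{(1-\tau)^2}\Big)+2\tau(1-\tau)\phi\Big(\frac1{1-\tau}\Big)+\tau^2\phi(0).
\end{equation}

\noindent\underline{Proof of Proposition \ref{prop}}. Here $d\ge|\hat p_{1,1}-\hat q_{1,1}|=1/9$, so Theorem \ref{thm:rms} gives the last claim. The observed divergence is
\[
\mathcal D(1/3)=\{4\phi(3/4)+4\phi(3/2)+\phi(0)\}/9 .
\]
Under either scheme $\max_{j\ge2}N_j=o_P(\sqrt n)$. For the plain scheme this follows from the Chernoff bound $\pr(N_j\ge t)\le2^{-t}$, valid for $t\ge6n_j$, and a union bound over at most $2n$ alleles. So the largest $M_g$ among rare genotypes is $o_P(1)$.

The rare genotypes have total $q^*$-mass $1/9+o_P(1)$. They also have total $p^*$-mass $1/9+o_P(1)$, by \eqref{tail} applied after merging all alleles other than $\mathrm A_1$. Those that occur have $N_g/M_g\to\infty$ uniformly, and their total $q^*$-mass is $o_P(1)$. Hence, for every $T$,
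\[
D^*\ge\{\phi(0)+\psi(T)\}/9-o_P(1).
\]
Both p-values thus tend to $1$ if $\psi(\infty)>4\phi(3/4)+4\phi(3/2)$. For $\lambda\ge0$ we have $\psi(\infty)=\infty$. For $-1<\lambda<0$ we have $\psi(\infty)=1/|\lambda|>1$. In that case $\phi_\lambda''(x)=x^{\lambda-1}$ is at most $16/9$ on $[3/4,1]$ and at most $1$ on $[1,3/2]$, so $4\phi(3/4)+4\phi(3/2)\le2/9+1/2<1$. Finally, \eqref{LG} shows that $L/n$ is bounded while $L^*/n\to\infty$. \hfill$\square$

\medskip\noindent\underline{Proof of Theorem \ref{thm:all}}.
\begin{enumerate}
\item {\bf Part (a) for unbounded divergences and for $L$.} Fix $0<\tau<1/2$, and take $r=\lfloor c\sqrt n\rfloor-1$ alleles besides $\mathrm A_1$. Put $p_{1,1}=1-2\tau$ and $p_{1,j}=2\tau/r$ for $2\le j\le r+1$. Then $\Delta\ge\tau^2$. By \eqref{E} and convexity,
\[
D\to\mathcal D(\tau)\le2\tau^2\{\phi(0)+\phi(2)\}.
\]
Each $n_j$ with $j\ge2$ is binomial with mean $2n\tau/r$, which has order $\sqrt n$. By Chernoff's bound, applied twice in the plain scheme, $\max_{j\ge2}N_j\le3n\tau/r$ with probability tending to one. On that event $M_g\le5\tau^2/c^2$ for all rare $g$, once $n$ is large. By Lemma \ref{lem:couple}, a fraction $\tau^2+o_P(1)$ of the simulated genotypes are rare. So \eqref{sand} gives
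\[
D^*\ge\tau^2\psi\{c^2/(5\tau^2)\}-o_P(1).
\]
For small $\tau$ this exceeds $\mathcal D(\tau)$ by a fixed amount, and both p-values tend to $1$. The data contain $O(\sqrt n)$ distinct genotypes, so \eqref{LG} transfers the conclusion from $\phi_0$ to $L$.

\item {\bf A direction of descent for bounded divergences.} Let $\Phi(z,y)=\E\phi(\xi/z)$, where $\xi$ is Poisson with mean $zy$. As $\phi$ grows at most linearly, $\Phi$ is continuous on $(0,\infty)^2$ and differentiable in $y$, with
\[
h(z):=\partial_y\Phi(z,1)=\E\{(\xi-z)\phi(\xi/z)\},\qquad\xi\sim\text{Poisson}(z).
\]
Convexity gives $\phi(x)\le\phi(0)(1-x)$ for $x\le1$, and $\phi(x)\le\psi(\infty)(x-1)$ for $x\ge1$. Hence
\[
-\phi(0)\le h(z)\le\psi(\infty)\,\E(\xi-z)_+^2/z\le\psi(\infty).
\]
By the central limit theorem and uniform integrability, $\E(\xi-z)_+^2/z\to1/2$ as $z\to\infty$. So $\limsup_{z\to\infty}h(z)\le\psi(\infty)/2$. For $z<1$, keeping only the terms $\xi=0$ and $\xi=1$ gives
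\[
h(z)\ge-z\phi(0)+(1-z)e^{-z}\psi(1/z)\to\psi(\infty)\qquad(z\to0).
\]
Since $\psi(\infty)>0$, the function $h$ is bounded and not constant. It follows that there are $z_1,z_2>0$ with
\begin{equation}\label{nonadd}
h(z_1)+h(z_2)\ne2h(\sqrt{z_1z_2}).
\end{equation}
Otherwise $h$ would map every geometric progression to an arithmetic progression, and boundedness would force it to be constant.

\item {\bf Part (a) for bounded divergences.} Take $\mathrm A_1$ and $\mathrm A_2$ with proportion $\frac12-\epsilon$ each, and two further classes of alleles. Class $i$ has $\lfloor\epsilon(2n/z_i)^{1/2}\rfloor$ equally frequent alleles, of total proportion $\epsilon$. Fix $\epsilon\in(0,\frac12)$ so small that there are at most $c\sqrt n$ alleles for large $n$. For $|t|<1$ and $0\le\eta<1$, obtain $p$ from $q$ as follows. Multiply the genotypes within a class by $1+t$, and those between the two classes by $1-t$. Multiply $\{1,1\}$ and $\{2,2\}$ by $1+\eta$, and $\{1,2\}$ by $1-\eta$. The allele proportions are unchanged, and $\Delta\ge\eta(\frac12-\epsilon)^2$.

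We claim that the empirical distribution $\hat p$ of a sample from $p$ satisfies $D_\phi(\hat p,q)\to\Gamma(t,\eta)$ in probability, where
\begin{align*}
\Gamma(t,\eta)={}&\epsilon^2\big\{\Phi(z_1,1+t)+\Phi(z_2,1+t)+2\Phi(\sqrt{z_1z_2},1-t)\big\}\\
&+2(\tfrac12-\epsilon)^2\{\phi(1+\eta)+\phi(1-\eta)\}.
\end{align*}
Replacing the sample size by a Poisson variable of mean $n$ adds or removes $O_P(\sqrt n)$ individuals. By Lemma \ref{lem:cont} we may therefore treat the $n_g$ as independent Poisson variables with means $np_g$.

On the $O(\sqrt n)$ genotypes that are homozygous or contain $\mathrm A_1$ or $\mathrm A_2$, the $\ell_1$ distance between $\hat p$ and $p$ tends to $0$. By Lemma \ref{lem:cont} these genotypes contribute the second line of $\Gamma$, since the homozygotes within the classes have vanishing total mass.

The other genotypes form three groups of order $n$ identically distributed cells. Their $q$-masses tend to $\epsilon^2$, $\epsilon^2$ and $2\epsilon^2$, and the values of $nq_g$ tend to $z_1$, $z_2$ and $\sqrt{z_1z_2}$. The mean of their contribution tends to the first line of $\Gamma$, and its variance is $O(1/n)$. This proves the claim.

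Lemmas \ref{lem:cont} and \ref{lem:couple} now give $D\to\Gamma(t,\eta)$ and, under either scheme, $D^*\to\Gamma(0,0)$. By \eqref{nonadd}, $\partial_t\Gamma(0,0)\ne0$. Choose $t$ with $\Gamma(t,0)<\Gamma(0,0)$, and then $\eta>0$ with $\Gamma(t,\eta)<\Gamma(0,0)$. Both p-values tend to $1$.

\item {\bf Part (b).} Suppose there are $r=o(\sqrt n)$ alleles. We have $X^{*2}=\sum_g\{(N_g)_2+N_g\}/M_g-n$, so \eqref{fact} gives
\[
\E X^{*2}\le n\Big\{\frac{4n^2}{(2n-1)(2n-3)}-1\Big\}+\frac{2n}{2n-1}\cdot\frac{r(r+1)}2\le Cr^2=o(n).
\]
Since $\phi(x)\le C\{|x-1|+(x-1)^2\}$, it follows that $D^*\le C\{(X^{*2}/n)^{1/2}+X^{*2}/n\}\to0$ in probability. By \eqref{lower}, $\liminf D>0$. So both p-values tend to $0$. For $L$, use \eqref{LG} with $\gamma\le r^2$. For random samples, use \eqref{dDelta}. \hfill$\square$
\end{enumerate}

\section{Proofs of Theorem \ref{thm:fixed} and Corollary \ref{cor}}\label{s:fixed}

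The main step is to show that the size of the simulated divergence is governed by $B_n$, whichever population with allele proportions $\theta$ produced the data. Constants in this section depend only on $\phi$ and on the parameters displayed as subscripts, and $n$ is large.

Put the two copies of each sampled individual in random order. Then every copy has law $\theta$, and copies from different individuals are independent. Either simulation is given by a map $\sigma$ from $\{1,\dots,2n\}$ to itself, independent of the data. It is a uniform function in the plain scheme and a uniform permutation in the fully conditional scheme. Simulated individual $i$ receives the copies $\sigma(2i-1)$ and $\sigma(2i)$, whose alleles we call $J_i$ and $K_i$.

Call $i$ \emph{proper} if these copies come from different sampled individuals. This fails with probability at most $1/n$. Given $\sigma$, each of $J_i$ and $K_i$ has law $\theta$, and they are independent if $i$ is proper. Put $Y_i=N_g/M_g$ for $g=\{J_i,K_i\}$, and $\psi_n=\min(n,\psi)$. By \eqref{doubling} there is an integer $b$ such that
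\begin{equation}\label{poly}
\psi(xy)\le Cy^b\psi(x),\qquad\psi_n(xy)\le Cy^b\psi_n(x)\qquad(x\ge2,\ y\ge1).
\end{equation}

\begin{lemma}\label{lem:mom}
Conditionally on individual $1$ being proper with $(J_1,K_1)=(j,k)$,
\[
\E N_j\le8\mu_j,\qquad\E N_k\le8\mu_k,\qquad\E\psi_n(Y_1)\le C\{1+\psi_n(x_{j,k})\}.
\]
\end{lemma}

\noindent\underline{Proof}. Condition also on $\sigma(1)$ and $\sigma(2)$. The other $n-2$ sampled individuals remain independent draws from $p$. So $\E n_j\le4+2n\theta_j$, and $n_j$ stochastically dominates $1+\mathrm{Bin}(n-2,\theta_j)$. In the fully conditional scheme $N_j=n_j$. In the plain scheme, given the data, $N_j$ exceeds a $\mathrm{Bin}\{2n-2,n_j/(2n)\}$ variable by $1$ or $2$. This gives the first two bounds.

For $\xi\sim\mathrm{Bin}(\ell,t)$ and an integer $a\ge1$,
\[
\E(1+\xi)^{-a}\le a!\,\E\{(\xi+1)\cdots(\xi+a)\}^{-1}\le a!\,(\ell t)^{-a}.
\]
Applying this once or twice, and using $N_j\ge1$ when $n\theta_j\le1$, we get $\E(\mu_j/N_j)^a\le C_a$. The same holds for $k$.

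Let $g=\{j,k\}$. Given the simulated allele counts, the remaining $2n-2$ copies are uniformly paired. The argument for \eqref{fact} gives $\E(N_g-1)_\ell\le(2M_g)^\ell$ for $n\ge2\ell+1$, conditionally on those counts. Hence $\E\{N_g/(1+M_g)\}^a\le C_a$. Since $1/M_g\le4n/(N_jN_k)$,
\[
Y_1\le\max(2,x_{j,k})\,W,\qquad W=\frac{N_g}{1+M_g}\Big(1+\frac{4\mu_j\mu_k}{N_jN_k}\Big).
\]
By H\"older's inequality $\E W^b\le C$. By \eqref{poly}, $\psi_n(Y_1)\le C(1+W^b)\{\psi(2)+\psi_n(x_{j,k})\}$, which gives the last bound. \hfill$\square$

\medskip\noindent\underline{Proof of Theorem \ref{thm:fixed}}. We have $\hat p\to p$ and, by Lemma \ref{lem:couple}, $p^*\to q$ in $\ell_1$, in probability. So both data sets contain $o_P(n)$ distinct genotypes. By \eqref{LG}, $L/n$ differs from the $\phi_0$-divergence by $o_P(1)$ in both. Every comparison below has a fixed margin, so it suffices to treat divergences.

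\begin{enumerate}
\item {\bf Proof of (a).} Fix $R$, and call a genotype \emph{outer} if it contains an allele of index greater than $R$. The finitely many other genotypes contribute $o_P(1)$ to $D^*$, by Lemma \ref{lem:couple}. By \eqref{sand}, the outer genotypes contribute at most
\[
2\phi(0)\sum_{j>R}\theta^*_j+\frac1n\sum_{i\text{ outer}}\psi(Y_i).
\]
The first term has mean $2\phi(0)\tau_R$. The minimum of $1$ and the second term is at most $n^{-1}\sum_{i\text{ outer}}\psi_n(Y_i)$, whose mean is $\E\{\psi_n(Y_1);\,1\text{ outer}\}$. Individual $1$ is improper and outer with probability at most $2\tau_R/n$, so this case contributes at most $2\tau_R$. By Lemma \ref{lem:mom}, the proper case contributes at most $C(2\tau_R+B_n)$. Thus
\[
\E\min(1,D^*)\le C(\tau_R+B_n)+o(1).
\]
If $B_n\to0$, letting $R\to\infty$ shows that $D^*\to0$ in probability. If $p\ne q$, then \eqref{lower} shows that $D$ exceeds a positive constant with probability tending to one. This proves (a).

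\item {\bf A lower bound for the simulated divergence.} Fix $T\ge100$, and let $B_n'$ be the part of the sum \eqref{Bn} on which $x_{j,k}\ge2T^2$. Since $x_{j,k}\to0$ whenever $\theta_j\theta_k>0$, dominated convergence gives $B_n'=B_n-o(1)$. Put
\begin{align*}
Z_i&=\psi_n(x_{J_i,K_i})\,1\{i\text{ proper},\ x_{J_i,K_i}\ge2T^2\},\\
I_i&=1\{N_{J_i}\le T\mu_{J_i},\ N_{K_i}\le T\mu_{K_i}\},
\end{align*}
and $V=n^{-1}\sum_iZ_iI_i$. If $Z_iI_i>0$, then $Y_i\ge2n/(N_{J_i}N_{K_i})\ge x_{J_i,K_i}/T^2\ge2$. So \eqref{sand} and \eqref{poly} give $D^*\ge c_TV$ for some $c_T>0$. By Lemma \ref{lem:mom} and Markov's inequality,
\[
\E V\ge(1-1/n)(1-16/T)B_n'\ge B_n'/3 .
\]
Two simulated individuals take copies from a common sampled individual with probability at most $4/n$. Given $\sigma$, if $i$ and $i'$ do not, then $Z_i$ and $Z_{i'}$ are independent, each with mean at most $B_n'$. In all cases $\E(Z_iZ_{i'}\mid\sigma)\le nB_n'$. Hence $\E V^2\le B_n'^2+5B_n'$. The Paley--Zygmund inequality, $\pr(V\ge\E V/T)\ge(1-1/T)^2(\E V)^2/\E V^2$, now yields
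\begin{equation}\label{PZ}
\pr\Big(D^*\ge\frac{c_TB_n'}{3T}\Big)\ge\Big(1-\frac{34}T-\frac2n\Big)\frac{B_n'}{B_n'+5}.
\end{equation}
The quantities $c_T$ and $B_n'$ depend neither on the scheme nor on which population with allele proportions $\theta$ is sampled.

\item {\bf The observed divergence of a common-allele population.} In parts (b) and (c) all $\theta_j$ are positive, since $B_n=0$ for large $n$ when there are finitely many alleles. Any genotype $g$ containing allele $k$ satisfies $p_g\le q_g/\theta_k$ and, when $\hat\theta_k>0$, $\hat p_g\le\hat q_g/\hat\theta_k$. Suppose that every individual carries one of $\mathrm A_1,\dots,\mathrm A_R$. Then $p\le q/\theta_R$, and $\hat p\le2\hat q/\theta_R$ with probability tending to one. By Lemma \ref{lem:cont},
\begin{equation}\label{obs}
D\to D_\phi(p,q)<\infty .
\end{equation}

\item {\bf Proof of (b).} If $B_n\not\to0$, then \eqref{PZ} with $T=100$ provides $\beta>0$ such that $\limsup\pr(D^*\ge\beta)>0$, for both schemes and all populations with allele proportions $\theta$. Take $R$ with $\tau_R<\theta_1$, and define
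\[
p_{j,k}=0\quad(j,k>R),\qquad p_{1,j}=2\theta_j(\theta_1+\tau_R)\quad(j>R),\qquad p_{1,1}=\theta_1^2-\tau_R^2,
\]
with $p_g=q_g$ otherwise. This is a common-allele population with allele proportions $\theta$, and
\[
D_\phi(p,q)=\tau_R^2\phi(0)+2\theta_1\tau_R\,\phi(1+\tau_R/\theta_1)+\theta_1^2\phi(1-\tau_R^2/\theta_1^2).
\]
For large $R$ this is less than $\beta/2$. By \eqref{obs}, $\limsup\pr(D^*\ge D)>0$, which proves (b).

\item {\bf Proof of (c).} If $B_n\to\infty$, then \eqref{PZ} with arbitrarily large $T$ shows that $D^*\to\infty$ in probability. With \eqref{obs}, both p-values tend to $1$.

For density, take any population $p$ with allele proportions $\theta$, and a genotype $\{k_1,k_2\}$ of positive mass. Let $\rho$ be the mass of the genotypes $\{j,k\}$ with $j,k>R$, where $R\ge k_1,k_2$ is so large that $\rho\le p_{k_1,k_2}$. For each such $\{j,k\}$, remove mass $p_{j,k}$ from both $\{j,k\}$ and $\{k_1,k_2\}$, and add it to both $\{j,k_1\}$ and $\{k,k_2\}$. The result is a common-allele population with the same allele proportions. Its $\ell_1$ distance from $p$ is at most $4\rho$, which tends to $0$ as $R\to\infty$. \hfill$\square$
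\end{enumerate}

\noindent\underline{Proof of Corollary \ref{cor}}. If $j,k>n$, then $\mu_j=\mu_k=1$ and $x_{j,k}=n$. So for every $\phi$,
\begin{equation}\label{Blow}
B_n\ge\tau_n^2\min\{n,\psi(n)\}.
\end{equation}
\begin{enumerate}
\item {\bf Pearson's statistic.} For $\phi_1$ we have $|2\psi(x)-x|\le\min(x,2)$ and $\psi(x_{j,k})\le n$. By dominated convergence,
\[
2B_n=\Lambda_n^2/n+o(1),\qquad\Lambda_n=\sum_j\min(1,n\theta_j).
\]
If $\theta_j\le\eta/j^2$ for all large $j$, then $\Lambda_n\le2\sqrt{\eta n}+O(1)$. So $j^2\theta_j\to0$ implies $B_n\to0$. Conversely, if $\theta_j>0$ and $n=\lceil1/\theta_j\rceil$, then $\Lambda_n\ge j$ and $j^2\theta_j\le2\Lambda_n^2/n$. So $B_n\to0$ implies $j^2\theta_j\to0$. If $j^2\theta_j\to\infty$, then for every $T$ and all large $n$ we have $n\theta_j\ge1$ at $j=\lfloor T\sqrt n\rfloor$. Hence $\Lambda_n/\sqrt n\to\infty$.

\item {\bf The likelihood statistics.} For $\phi_0$ we have $|\psi(x)-(\log x)_+|\le1\{x>1\}$. Thus \eqref{Blow} gives both the necessity of the condition and the last claim of (ii). For sufficiency, put $\ell=\log n$ and $U_j=\min\{\ell,\log(1/\theta_j)\}$, so that $\log x_{j,k}=U_j+U_k-\ell$. The positive part of this quantity is the length of $\{u\in(0,\ell):u<U_j,\ \ell-u<U_k\}$. With $Q(u)=\sum_{j:\,\theta_j<e^{-u}}\theta_j$, it follows that
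\[
B_n=\int_0^\ell Q(u)\,Q(\ell-u)\,du+o(1).
\]
Now $Q(u)\le je^{-u}+\tau_j$ for every $j$. If $\tau_j\sqrt{\log j}\to0$, the choice $j=\lceil e^{u/2}\rceil$ shows that $\sqrt u\,Q(u)$ is bounded and tends to $0$. Substituting $u=\ell v$, the integrand is dominated by $C\{v(1-v)\}^{-1/2}$ and tends to $0$ pointwise. So $B_n\to0$.

\item {\bf General divergences.} If $\psi$ is bounded, then $B_n\to0$ by dominated convergence. If it is unbounded, choose $\theta$ whose tails decrease so slowly that the right side of \eqref{Blow} tends to infinity, and apply Theorem \ref{thm:fixed}(c). \hfill$\square$
\end{enumerate}

\section{Proof of Theorem \ref{thm:sel}}\label{s:sel}

Part (a) follows from Corollary \ref{cor}(i), because $\theta_j$ is proportional to $\pi_j$ for $j\ge2$, and $\kappa\ne1$ when $w\ne1$. For $s<2$, the point is that $X^2$ depends, to first order, only on the number of distinct alleles and the number of individuals without $\mathrm A_1$.

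\begin{lemma}\label{lem:pearson}
Fix the allele counts of a data set and the positions of its copies of $\mathrm A_1$, and arrange the other $b$ copies uniformly at random in the remaining positions. Let $t$ be the number of individuals without $\mathrm A_1$, and $\nu$ the number of distinct other alleles. If $b/(2n)\to\tau\in(0,1)$, $t/n\to\kappa\tau^2>0$ and $\nu^2/n\to\infty$, then $2X^2/\nu^2\to\kappa$ in probability.
\end{lemma}

\noindent\underline{Proof}. We have $X^2+n=\sum_gn_g^2/m_g$. Genotypes containing $\mathrm A_1$ satisfy $n_g/m_g\le1/\hat\theta_1$, so they contribute $O(n)$. In the rest of the proof $g$ ranges over the other genotypes with $m_g>0$.

Let $a_g$ be the number of ordered pairs of distinct copies that form $g$. Then $a_g\le4nm_g$, with equality for heterozygotes. So $\E(n_g)_2\le t^2a_g^2/(b)_4\le Cm_g^2$, and $\sum_g(n_g)_2/m_g=O_P(n)$.

What remains is $W=\sum_gn_g/m_g=\sum_{i=1}^tV_i$, where $V_i$ is the reciprocal model count of the $i$th individual without $\mathrm A_1$. We have $V_i\le4n$ and
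\[
\E V_1=\sum_g\frac{a_g}{(b)_2\,m_g}=\frac{2n\{\nu^2+O(\nu)\}}{(b)_2},\qquad
\E V_1V_2\le\frac{(b)_2^2}{(b)_4}(\E V_1)^2 .
\]
Therefore $\E W\sim\kappa\nu^2/2$ and $\operatorname{var}W\le4n\,\E W+O(1/n)(\E W)^2=o(\nu^4)$. Chebyshev's inequality completes the proof. \hfill$\square$

\medskip
Put $\tau=1-\theta_1$. In model \eqref{select}, given the positions of the copies of $\mathrm A_1$, the other $b$ copies are independent, with probabilities $\pi_j/(1-\pi_1)\sim a'j^{-s}$. We use the following theorem of \citet{karlin}: the number of distinct values in $b$ independent draws from a distribution with probabilities asymptotic to $a'j^{-s}$, $s>1$, is almost surely asymptotic to $\Gamma(1-1/s)(a'b)^{1/s}$, where $\Gamma$ is now Euler's gamma function.

\begin{enumerate}
\item {\bf The observed statistic.} By the law of large numbers, $b/(2n)\to\tau$ and $t/n\to\kappa\tau^2$. Karlin's theorem shows that $\nu$ has order $n^{1/s}$, so $\nu^2/n\to\infty$. Given the allele counts and the positions of $\mathrm A_1$, the arrangement is uniform. Lemma \ref{lem:pearson}, applied conditionally, gives $2X^2/\nu^2\to\kappa$.

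\item {\bf The fully conditional p-value.} The simulated data have the same $\nu$. By Lemma \ref{lem:couple}, a fraction $\tau^2+o_P(1)$ of the simulated individuals lack $\mathrm A_1$. So Lemma \ref{lem:pearson} gives $2X^{*2}/\nu^2\to1$. Since $\kappa<1$ for $w>1$ and $\kappa>1$ for $w<1$, part (b) follows.

\item {\bf The plain p-value.} In the same way $2X^{*2}/\nu^{*2}\to1$, where $\nu^*$ counts the distinct simulated alleles other than $\mathrm A_1$, provided that $\nu^{*2}/n\to\infty$. Each observed copy is missed by the simulation with probability $\{1-1/(2n)\}^{2n}\to e^{-1}$, and these events are negatively correlated. So $(1-e^{-1})b\,\{1+o_P(1)\}$ of the $b$ copies are drawn at least once. Their selection is independent of their alleles, and Karlin's theorem gives $\nu^*/\nu\to(1-e^{-1})^{1/s}$. Hence $2X^{*2}/\nu^2\to(1-e^{-1})^{2/s}$. Comparing this limit with $\kappa$ proves part (c). \hfill$\square$
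\end{enumerate}

\end{document}
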